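\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,fullpage,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\qed}{\hfill$\square$}

\title{Repairing the Prior: Frequentist Rates for Posterior Distributions and Greedy Thompson Sampling in Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that guarantees which hold on average under every prior hold at every parameter value under one prior, even when that prior also drives the collection of the data. The prior can be taken arbitrarily close in total variation to any given one. With such a prior, Thompson sampling needs no forced exploration in a Markov decision process with a general state space, infinite dimensional dynamics and transition densities bounded above and below: its regret and the posterior of the optimal value converge at entropy rates at every true parameter. Moreover, one prior attains, under each of countably many data collection policies, the rate of any confidence set built with knowledge of the policy, up to an iterated logarithm in the confidence level. In episodic tasks the posterior of a policy value then contracts at rate $(\log\log t/t)^{1/2}$, however rough the model is. We also obtain priors under which unmodified posterior sampling has frequentist regret matching its worst Bayesian regret, and under which credible intervals have finite sample coverage. The priors come from a fixed point theorem, and we do not give an efficient construction.
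\end{abstract}

\section{Introduction}
In a Markov decision process (MDP) the posterior distribution of the dynamics does not depend on the policy that collected the data, but its frequentist behavior does. Li and Laber (2019) extended the testing approach of Ghosal and van der Vaart (2007) to this setting. For sufficiently exploring policies they obtained posterior convergence rates for the dynamics, and deduced rates for policy values that are no faster. Whether a posterior can do better for a value is a delicate question. Robins and Ritov (1997) and Ritov et al.\ (2014) showed that procedures which ignore the design can fail where importance weighting has the parametric rate. Positive Bayesian results use smoothness or put the design into the prior (Ray and van der Vaart, 2020). With adaptively collected data, credible intervals can undercover even in a two-armed bandit, and Du, Nair and Janson (2025) ask whether the prior can be chosen to prevent this.

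Thompson sampling adds a feedback loop, because the prior now determines the data. Its Bayesian regret is small for every prior (Osband et al., 2013; Russo and Van Roy, 2014, 2016). At a fixed parameter it can fail badly, even with a uniform prior on a finite model or a Gaussian prior on a linear one (Zhang, 2022; Hamidi and Bayati, 2020). Frequentist analyses therefore restrict the model to be finite, countable or informative under every action (Gopalan and Mannor, 2015; Leike et al., 2016; Kim, 2017; Adelman et al., 2024), add optimism (Agrawal and Jia, 2017; Tiapkin et al., 2022; Zhang, 2022), or design a new belief in each round (Xu and Zeevi, 2023). Minimax duality turns a Bayesian bound into a frequentist algorithm, but that algorithm need not be Thompson sampling (Lattimore and Szepesv\'ari, 2019). Li and Laber force exploration at random times. They leave open when their conclusions hold for the completely greedy algorithm, and whether they extend to partial observation.

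In this paper we treat these questions together. We keep Bayes' rule and the sampling algorithm unchanged, and move an arbitrarily small amount of prior mass. Each desired guarantee receives a share of this mass, which is placed on the parameters where that guarantee is worst. Moving the mass changes the algorithm and hence the worst parameters, so the prior is defined as an equilibrium. For one guarantee on a finite model this is the inequality of Fan (1972), and the idea descends from Wald's least favorable priors. The closest statistical work we know is that of M\"uller and Norets (2016) and Duanmu, Roy and Schrittesser (2023), who use fixed points to obtain credible sets with frequentist coverage in a fixed experiment. Here the experiment depends on the prior, and a single prior serves infinitely many horizons, policies and losses.

Section 2 gives the transfer theorem and its consequences for posterior convergence rates. Section 3 treats completely greedy Thompson sampling, Section 4 treats credible intervals, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

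\section{Posterior Convergence Rates in Markov Decision Processes}
Let $\cA$ be a finite action space and let $\cS$ carry a $\sigma$-finite measure $\lambda$. The history is $H_t=(S_0,A_0,\ldots,A_{t-1},S_t)$. Under $\theta\in\Theta$, the observation $S_{t+1}$ has density $p_\theta(\cdot|H_t,A_t)$, and $S_0$ has density $p_\theta(\cdot|\emptyset)$. An MDP is the case in which the density depends only on $(S_t,A_t)$. The general form also covers partially observed processes, and Markov games with $A_t$ the joint action. Random rewards can be recorded in the observations. All maps are assumed jointly measurable, and points of $\Theta$ are measurable.

Write $\mathcal L(\theta;h)$ for the product of the observation densities along a history $h$. For a prior $\Pi$ let $m_\Pi(h)=\int\mathcal L(\theta;h)\Pi(d\theta)$. The posterior is $\Pi(d\theta|h)=\mathcal L(\theta;h)\Pi(d\theta)/m_\Pi(h)$, with any fixed convention when $m_\Pi(h)=0$. Let $D_T(\theta,\theta')$ be the supremum, over all policies, of the total variation distance between the laws of $H_T$ under $\theta$ and $\theta'$. Thus, under any fixed policy,
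\begin{equation}\label{tv}
|\E_\theta g(H_T)-\E_{\theta'}g(H_T)|\le D_T(\theta,\theta')\qquad\text{if }0\le g\le1 .
\end{equation}

\begin{assumption}\label{compact}
For every history $h$ we have $\sup_\theta\mathcal L(\theta;h)<\infty$. For every $T$, the space $\Theta$ is totally bounded under $D_T$.
\end{assumption}

This holds for finite MDPs, for finite partially observed MDPs, and for any bounded equicontinuous class of transition densities on a cube. It places no bound on the entropy of $\Theta$, and we assume it throughout.

An \emph{algorithm} assigns a policy to each prior $\Pi$. Let $Q^\Pi(h)$ be the product of that policy's action probabilities along $h$. The law $P^\Pi_\theta$ of the history has density $Q^\Pi(h)\mathcal L(\theta;h)$, and $\E^\Pi_\theta$ is the corresponding expectation.

\begin{defn}
A function $F(\Pi,h)$ is regular if $F(\Pi_n,h)\to F(\Pi,h)$ whenever $\Pi_n\to\Pi$ in total variation and $m_\Pi(h)>0$. An algorithm is regular if $Q^\Pi(h)$ is. A regular risk is a non-negative function
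$$R(\theta,\Pi)=\E^\Pi_\theta\,\mathrm{loss}(\theta,\Pi,H_T),$$
where $T$ is finite, the algorithm is regular, and the loss is bounded and is regular for each $\theta$.
\end{defn}

Since $\mathcal L(\cdot\,;h)$ is bounded, the posterior mean of any bounded function, given $h$ or an initial segment of $h$, is regular. Hence Thompson sampling is regular for every measurable choice of optimal policies. This is so whether it samples at each step or once per episode, with or without forced exploration, and also when several agents sample independently. A policy that ignores the prior is trivially regular.

For $\eta\in(0,1]$, we call $\Pi$ an \emph{$\eta$-repair} of $\Pi_0$ if $\Pi=(1-\eta)\Pi_0+\eta\Pi_1$ for a discrete prior $\Pi_1$.

\begin{thm}\label{transfer}
Let $\Pi_0$ be any prior. For each $j$ in a countable set, let $R_j$ be a regular risk, let $\Theta_j\subset\Theta$ be finite and non-empty, and let $w_j>0$, where $\sum_jw_j<\eta\le1$. Then there is an $\eta$-repair $\Pi$ of $\Pi_0$ such that, for all $j$,
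\begin{equation}\label{main}
\max_{\theta\in\Theta_j}R_j(\theta,\Pi)\le\frac1{w_j}\int R_j(\theta,\Pi)\,\Pi(d\theta).
\end{equation}
Its posterior is defined by Bayes' formula almost surely, under every $\theta_0\in\Theta$ and every policy.
\end{thm}

The left side of (\ref{main}) is a frequentist risk and the right side is a Bayes risk. The size of $\Theta_j$ does not appear. We may therefore take $\Theta_j$ to be an extremely fine net and pass to all of $\Theta$ by (\ref{tv}) at no cost. Several lists of risks can be joined into one by dividing $\eta$ among them.

Our first application replaces the usual entropy and prior mass conditions by the existence of confidence sets. For $i=1,2,\ldots$, fix a regular algorithm, whose laws we write as $P_\theta^{i,\Pi}$, and a semi-distance $\rho_i$ under which $\Theta$ is totally bounded.

\begin{assumption}\label{conf}
There are numbers $\omega_i(t,x)>0$ with the following property. For all $i,t,x\ge1$ and every prior $\Pi$, there is a set $\cC(H_t)\subset\Theta$ of $\rho_i$-diameter at most $\omega_i(t,x)$ such that $P^{i,\Pi}_\theta(\theta\notin\cC(H_t))\le e^{-x}$ for all $\theta$.
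\end{assumption}

The set $\cC$ may be built by any method, with full knowledge of the policy.

\begin{thm}\label{contract}
Under Assumption \ref{conf}, every prior has an $\eta$-repair $\Pi$ such that, for all integers $i,k\ge1$ and all $\theta_0\in\Theta$,
\begin{equation}\label{rate}
\E^{i,\Pi}_{\theta_0}\sum_{j\ge0}\ \max_{2^j\le t<2^{j+1}}\Pi\big(\theta:\rho_i(\theta,\theta_0)>2\omega_i(2^j,x_{ijk})\,\big|\,H_t\big)\le e^{-k},
\end{equation}
where $x_{ijk}=14k+8\log(i(j+1)/\eta)$. In particular, these posterior probabilities tend to zero almost surely as $t\to\infty$.
\end{thm}

Thus one posterior, which is not told which policy was used, competes with confidence sets tailored to each policy. Conversely, uniform posterior contraction yields confidence sets, by taking a ball that holds most of the posterior mass. So a condition like Assumption \ref{conf} is necessary.

In an \emph{episodic task} the process restarts independently every $\tau$ steps and each step yields an observed reward in $[0,1]$. Let $V_\theta(\pi)$ be the expected total reward of a policy $\pi$ in one episode.

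\begin{corollary}\label{value}
Consider an episodic task, possibly partially observed. For each $i\ge1$, fix a target policy $\pi_i$ and a regular algorithm that always gives every action probability at least $\delta^{(i)}>0$. Every prior has an $\eta$-repair $\Pi$ such that, for all $i,k\ge1$ and $\theta_0\in\Theta$,
$$
\Pi\bigg(\theta:|V_\theta(\pi_i)-V_{\theta_0}(\pi_i)|>C_i\sqrt{\frac{k+\log(i/\eta)+\log\log(4t)}{t}}\ \bigg|\ H_t\bigg)
$$
tends to zero $P^{i,\Pi}_{\theta_0}$-almost surely, and its supremum over $t\ge1$ has expectation at most $e^{-k}$. The constant $C_i$ depends only on $\tau$ and $\delta^{(i)}$.
\end{corollary}

Neither the dimension of $\cS$ nor the smoothness of the dynamics enters this rate. The list may contain every exploring policy that can be written as a finite program, together with $\epsilon$-greedy Thompson sampling driven by $\Pi$ itself. Ties between actions are allowed. The iterated logarithm cannot be removed from a statement that is uniform in time (Farrell, 1964). There is no conflict with Robins and Ritov (1997), whose lower bound is uniform over all designs. Our bound pays $(\log i)^{1/2}$ for the position of the design in the list.

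\section{Completely Greedy Thompson Sampling}
We now turn to the algorithm of Li and Laber (2019), with its exploration probability set to zero and with a prior that does not change over time.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\FOR{$t=0,1,2,\ldots$}
\STATE Draw $\theta_t\sim\Pi(\cdot|H_t)$.
\STATE Take $A_t=\pi^*_{\theta_t}(S_t)$ and observe $S_{t+1}$.
\ENDFOR
\end{algorithmic}
\caption{Completely greedy Thompson sampling}\label{TS}
\end{algorithm}

\begin{assumption}\label{mdp}
The process is an MDP, $\lambda$ is a probability measure, and $S_0\sim\lambda$. The reward $r(s,a)\in[0,1]$ is known and the discount factor is $\gamma\in(0,1)$. For some $L\ge1$, all transition densities satisfy $L^{-1}\le p_\theta(s'|s,a)\le L$. The space $\Theta$ is totally bounded under
$$d(\theta,\theta')=\sup_{s,a}\|p_\theta(\cdot|s,a)-p_{\theta'}(\cdot|s,a)\|_{L^2(\lambda)}.$$
\end{assumption}

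This implies Assumption \ref{compact}, because $D_T\le Td$. The density bounds make the states mix, but they do not force any action to be tried or to be informative.

Let $v_\theta^\pi$ be the discounted value function of $\pi$, let $v_\theta$ be the optimal value function, and let $\pi^*_\theta$ be a stationary deterministic optimal policy. Put $V_\theta(\pi)=\int v^\pi_\theta\,d\lambda$ and $p_\theta v(s,a)=\int v(s')p_\theta(s'|s,a)\lambda(ds')$. We measure the error of a posterior draw by
\begin{align*}
\ell(\theta,\theta_0)&=|V_\theta(\pi_\theta^*)-V_{\theta_0}(\pi^*_{\theta_0})|+V_{\theta_0}(\pi^*_{\theta_0})-V_{\theta_0}(\pi^*_\theta),\\
\bar\ell(\theta,\theta_0)&=\int\|p_\theta(\cdot|s,\pi^*_\theta(s))-p_{\theta_0}(\cdot|s,\pi^*_\theta(s))\|_{L^1(\lambda)}\,\lambda(ds).
\end{align*}
The first loss is the error in the optimal value plus the regret of the sampled policy. The second is the error in the dynamics along that policy. The regret of a single action is $\Delta_{\theta_0}(s,a)=v_{\theta_0}(s)-r(s,a)-\gamma p_{\theta_0}v_{\theta_0}(s,a)$.

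Let $\cF=\{p_\theta v_{\theta'}:\theta,\theta'\in\Theta\}$, and let $N(\cdot)$ denote covering numbers with centers in the set being covered. Choose positive $\epsilon_t$ and $\bar\epsilon_t$ such that
\begin{equation}\label{entropy}
\log N(\epsilon_t,\cF,\|\cdot\|_\infty)+\log(2t)\le t\epsilon_t^2,\qquad
\log N(\bar\epsilon_t,\Theta,d)+\log(2t)\le t\bar\epsilon_t^{\,2}.
\end{equation}

\begin{thm}\label{greedy}
Suppose Assumption \ref{mdp} holds, and let $w_0,w_1,\ldots>0$ have sum less than $\eta/2$. Every prior has an $\eta$-repair $\Pi$ for which Algorithm \ref{TS} satisfies the following, for all $\theta_0\in\Theta$, $j\ge0$ and $T=2^j$:
\begin{equation}\label{tsrate}
\E^\Pi_{\theta_0}\max_{T\le t<2T}\Big(\int\ell(\theta,\theta_0)\,\Pi(d\theta|H_t)\Big)^2\le\frac{C|\cA|\,\epsilon_T^2}{w_j}.
\end{equation}
The same bound holds with $\bar\ell,\bar\epsilon_T$ in place of $\ell,\epsilon_T$. Moreover, for $J\ge1$,
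\begin{equation}\label{tsregret}
\E^\Pi_{\theta_0}\sum_{t=0}^{2^J}\Delta_{\theta_0}(S_t,A_t)\le C\sqrt{|\cA|}\,\sum_{j<J}\frac{2^j\epsilon_{2^j}}{\sqrt{w_j}}.
\end{equation}
The constant $C$ depends only on $L$ and $\gamma$.
\end{thm}

Theorem \ref{greedy} gives one answer to the question of Li and Laber: forced exploration can be dropped after an arbitrarily small change of the prior. No gap between the values of the actions is needed. The rate for the value is governed by $\cF$, a class of functions of one state, whereas the transition density is a function of two states.

\begin{corollary}\label{holder}
In Theorem \ref{greedy}, let $\cS=[0,1]^m$ and suppose the maps $s\mapsto p_\theta(s'|s,a)$ lie in a fixed $\beta$-H\"older ball, $\beta>0$. Every prior has an $\eta$-repair for which, uniformly in $\theta_0$,
$$
\E^\Pi_{\theta_0}\sum_{t\le T}\Delta_{\theta_0}(S_t,A_t)=O\big(T^{\frac{\beta+m}{2\beta+m}}\sqrt{\log T}\,\log\log T\big),
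$$
and the posterior of $\ell(\theta,\theta_0)$ contracts at rate $t^{-\beta/(2\beta+m)}\sqrt{\log t}\,\log\log t$. If the horizon is prescribed, the repair can be chosen so that both logarithmic factors vanish at that horizon.
\end{corollary}

This is the exponent that is minimax for bandits with covariates when no margin condition is imposed (cf.\ Rigollet and Zeevi, 2010).

In episodic tasks no mixing assumption is needed. Consider posterior sampling for reinforcement learning (PSRL), which draws $\theta$ once per episode and follows an optimal policy for it. Let $V^*_\theta=\sup_\pi V_\theta(\pi)$, and let $\mathrm{Reg}_n(\theta,\Pi)$ be $nV_\theta^*$ minus the expected reward in $n$ episodes. The worst Bayesian regret is $b_n=\sup_\Pi\int\mathrm{Reg}_n(\theta,\Pi)\Pi(d\theta)$.

\begin{thm}\label{psrl}
In any episodic task, possibly partially observed,
$$\inf_\Pi\ \sup_{\theta\in\Theta}\ \mathrm{Reg}_n(\theta,\Pi)\le b_n .$$
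Moreover, if $w_j>0$ and $\sum_{j\ge0} w_j<\eta$, every prior has an $\eta$-repair $\Pi$ with $\sup_\theta\mathrm{Reg}_n(\theta,\Pi)\le b_{2^j}/w_j+1$ for all $j$ and all $n\le2^j$.
\end{thm}

For MDPs with $S$ states, $A$ actions and binary rewards, Osband et al.\ (2013, Theorem 1) prove that $b_n=O(\tau S\sqrt{AT\log(SAT)})$, where $T=n\tau$. Hence there is a prior for which unmodified PSRL has this frequentist regret on every such MDP. With an extra factor $\eta^{-1}\log T(\log\log T)^2$, one $\eta$-repair of the Dirichlet prior works for all horizons. Any sharper bound valid for all priors can be inserted instead; see Goo and Hong (2026) for recent Bayesian bounds.

\section{Coverage of Credible Intervals}
Let $\psi:\Theta\to\mathbb R$ be bounded and measurable, for example a policy value or the optimal value. Put $F^-(c)=\Pi(\psi\le c|H_T)$ and $F^+(c)=\Pi(\psi\ge c|H_T)$. The equal-tailed credible interval of level $1-\alpha'$ is
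$$I_T=\{c:\min(F^-(c),F^+(c))\ge\alpha'/2\}.$$

\begin{thm}\label{cover}
Fix a regular algorithm, a horizon $T$, numbers $0<\alpha'<\alpha<1$, and $\kappa>0$. There is a prior $\Pi$ such that
$$
P^\Pi_{\theta_0}\big(\mathrm{dist}(\psi(\theta_0),I_T)\le\kappa\big)\ge1-\alpha\qquad\text{for all }\theta_0\in\Theta .
$$
There is also $\zeta>0$, depending only on $\alpha$ and $\alpha'$, such that the same prior can satisfy the bounds of Theorem \ref{contract} or Theorem \ref{greedy}, under their assumptions, with $\zeta$ in place of $\eta$.
\end{thm}

The slacks $\kappa$ and $\alpha-\alpha'$ can be arbitrarily small. The last sentence of the theorem shows that the intervals are also short. For example, in an episodic task under $\epsilon$-greedy Thompson sampling with constant $\epsilon$, the interval for a policy value has length $O_P((\log\log T/T)^{1/2})$. So one posterior can run the experiment and report valid uncertainty about it, with no stability condition. For a given algorithm, functional and horizon, this answers the question of Du et al.\ (2025) with a prior that does not depend on the data. Unlike our other priors, this one need not be close to a given $\Pi_0$.

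\section{Discussion}
We have shown that a Bayesian analysis valid for all priors is also a frequentist analysis for a suitable prior, with or without feedback. Theorems \ref{transfer}, \ref{contract} and \ref{cover} apply as stated to partially observed processes and to Markov games in which the agents sample independently from a common posterior.

These are existence results. They do not show that an unrepaired Dirichlet or Gaussian process prior works, and we do not know how to compute a repair efficiently. Theorem \ref{greedy} uses two-sided bounds on the transition density, and it learns the dynamics only along the sampled policies. We also do not know whether the factor $\sqrt{\log T}\log\log T$ in Corollary \ref{holder} is needed when one prior must serve all horizons.

\appendix
\section{Proofs for Section 2}
We write $\E^\Pi$ for the joint law in which $\theta_0\sim\Pi$ and the history is drawn from $P^\Pi_{\theta_0}$. The factor $Q^\Pi$ does not involve $\theta_0$, so under this law the conditional distribution of $\theta_0$ given $H_t$ is $\Pi(\cdot|H_t)$.

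\begin{lemma}\label{cont}
Let $R$ be a regular risk. If $\Pi_n\to\Pi$ in total variation and $\Pi(\{\theta\})>0$, then $R(\theta,\Pi_n)\to R(\theta,\Pi)$.
\end{lemma}
\emph{Proof.} If $\mathcal L(\theta;h)>0$, then $m_\Pi(h)>0$, so $Q^{\Pi_n}(h)$ and the loss both converge. If $\mathcal L(\theta;h)=0$, all the densities vanish at $h$. Thus the densities of $H_T$ converge pointwise, and hence in $L^1$ by Scheff\'e's lemma. The loss is bounded, so dominated convergence finishes the proof. \qed

\paragraph{Proof of Theorem \ref{transfer}.}
Choose a countable set that contains every $\Theta_j$ and is dense for every $D_T$. Let $\Pi_*$ be a prior on this set that charges each of its points. Let $\mathcal K$ be the product over $j$ of the simplices of probability vectors on $\Theta_j$. It is a compact, convex, metrizable subset of a countable product of real lines. For $\mu=(\mu_j)\in\mathcal K$ put
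$$
\Pi_\mu=(1-\eta)\Pi_0+\sum_jw_j\mu_j+\Big(\eta-\sum_jw_j\Big)\Pi_* .
$$
Since $\sum_jw_j<\infty$, the map $\mu\mapsto\Pi_\mu$ is continuous in total variation. Every $\Pi_\mu$ charges every point of $\Theta_j$. By Lemma \ref{cont}, the gains
$$
g_j(\theta,\mu)=\Big(R_j(\theta,\Pi_\mu)-\sum_{\theta'\in\Theta_j}\mu_j(\theta')R_j(\theta',\Pi_\mu)\Big)_+,\qquad\theta\in\Theta_j,
$$
are continuous in $\mu$. Following Nash (1951), define a continuous map $\Phi:\mathcal K\to\mathcal K$ by
$$
\Phi(\mu)_j(\theta)=\frac{\mu_j(\theta)+g_j(\theta,\mu)}{1+\sum_{\theta'\in\Theta_j}g_j(\theta',\mu)} .
$$
The Schauder--Tychonoff theorem states that a continuous self-map of a non-empty compact convex subset of a locally convex space has a fixed point. Let $\mu$ be one, and set $\Pi=\Pi_\mu$.

For each $j$, some $\theta$ with $\mu_j(\theta)>0$ has risk at most the $\mu_j$-average, so $g_j(\theta,\mu)=0$. The fixed point equation at this $\theta$ forces $\sum_{\theta'}g_j(\theta',\mu)=0$. Since $\Pi\ge w_j\mu_j$ and $R_j\ge0$,
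$$
\max_{\theta\in\Theta_j}R_j(\theta,\Pi)\le\int R_j(\theta,\Pi)\mu_j(d\theta)\le\frac1{w_j}\int R_j(\theta,\Pi)\Pi(d\theta).
$$
Finally, $\{m_\Pi(H_T)=0\}$ is a null event under each atom of $\Pi$. The atoms are $D_T$-dense, so by (\ref{tv}) it is null under every $\theta_0$. \qed

\paragraph{Proof of Theorem \ref{contract}.}
Fix $(i,j,k)$ and write $T=2^j$, $x=x_{ijk}$ and $\omega=\omega_i(T,x)$. Let $R_{ijk}$ be the regular risk given by the $i$th algorithm and the loss
$$
Y(\theta_0)=\max_{T\le t<2T}\Pi(\theta:\rho_i(\theta,\theta_0)>\omega\,|\,H_t).
$$
We first bound its Bayes risk for an arbitrary prior. Take $\cC=\cC(H_T)$ from Assumption \ref{conf}. Under the joint law, $M_t=\Pi(\Theta\setminus\cC|H_t)$, $t\ge T$, is a martingale with values in $[0,1]$ and mean at most $e^{-x}$. Doob's maximal inequality gives
$$\E^\Pi\max_tM_t\le\int_0^1\min(1,e^{-x}/y)\,dy=(1+x)e^{-x}.$$
If $\theta_0\in\cC$, then $Y(\theta_0)\le\max_tM_t$. The Bayes risk is therefore at most $(2+x)e^{-x}\le2e^{-x/2}$.

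Let $c_n=1/(n(n+1))$, so that $\sum_{n\ge1}c_n=1$. Take weights $w_{ijk}=\eta c_ic_{j+1}c_k/2$ and put $\xi=e^{-k}c_{j+1}/2$. Choose a finite set $\Theta_{ijk}$ such that every $\theta_0$ has a neighbor $\theta_1\in\Theta_{ijk}$ with $\rho_i(\theta_0,\theta_1)\le\omega$ and $D_{2T}(\theta_0,\theta_1)\le\xi$. Apply Theorem \ref{transfer} to all triples $(i,j,k)$.

Since $1/c_n\le2n^2$ and $k^2\le e^k$,
$$
\frac2{w_{ijk}\,\xi}\le\frac{128\,e^{2k}\,i^2(j+1)^4}{\eta}\le e^{x/2}.
$$
Hence $R_{ijk}(\theta_1,\Pi)\le\xi$. The event $\rho_i(\theta,\theta_0)>2\omega$ implies $\rho_i(\theta,\theta_1)>\omega$, so the $j$th term of (\ref{rate}) is at most $Y(\theta_1)$. By (\ref{tv}), its expectation under $\theta_0$ is at most $2\xi=e^{-k}c_{j+1}$. Summing over $j$ gives (\ref{rate}). The series is then finite almost surely, so its terms tend to zero. \qed

\paragraph{Proof of Corollary \ref{value}.}
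Take $\rho_i(\theta,\theta')=|V_\theta(\pi_i)-V_{\theta'}(\pi_i)|$. It is totally bounded because the values lie in $[0,\tau]$. In each episode, multiply the total reward by the product of the ratios of target to actual action probabilities. The result lies in $[0,b]$ with $b=\tau(\delta^{(i)})^{-\tau}$, and its conditional mean given the earlier episodes is $V_\theta(\pi_i)$.

By the Azuma--Hoeffding inequality, the average over $n$ episodes is within $b\sqrt{x/n}$ of $V_\theta(\pi_i)$, except with probability $2e^{-2x}\le e^{-x}$. Let $\cC$ be the set of parameters whose value is this close to the average, with $n=\lfloor t/\tau\rfloor$. If $t<\tau$, let $\cC=\Theta$. Then Assumption \ref{conf} holds with $\omega_i(t,x)=C_i'\sqrt{x/t}$. Now apply Theorem \ref{contract}, noting that $2^j>t/2$ and $j+1\le\log_2(2t)$ on the $j$th block. \qed

\section{Proofs for Section 3}
Until the proof of Corollary \ref{holder}, $C$ denotes constants that depend only on $L$ and $\gamma$, and $K=1/(1-\gamma)$. Fix any prior $\Pi$ and run Algorithm \ref{TS}. For every state $s$, define
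$$q_u(a|s)=\Pi(\theta:\pi_\theta^*(s)=a\,|\,H_u).$$
One observation changes the posterior by a factor in $[L^{-2},L^2]$. Hence, under every true parameter, the conditional density of $(S_u,A_u)$ given $\mathcal G_u=\sigma(H_{u-1},A_{u-1})$ lies between
\begin{equation}\label{dens}
L^{-3}q_{u-1}(a|s)\quad\text{and}\quad L^3q_{u-1}(a|s).
\end{equation}
Let $T\ge4$ be a power of two. Put $n=\lfloor(T-1)/2\rfloor\ge T/4$ and $U=\{2,4,\ldots,2n\}$. Define
$$
\bar q=\frac1n\sum_{u\in U}q_{u-1},\qquad\|g\|_T^2=\sum_a\int g(s,a)^2\,\bar q(a|s)\,\lambda(ds).
$$
Both are determined by $H_T$, and $\|g\|_T\le\|g\|_\infty$. Let $g_{\theta,\theta'}(s,a)$ be the $L^2(\lambda)$ distance between $p_\theta(\cdot|s,a)$ and $p_{\theta'}(\cdot|s,a)$. The next lemma uses the standard method of minimum contrast estimation on a net.

\begin{lemma}\label{sets}
There are sets $\cC,\bar\cC\subset\Theta$, determined by $H_T$, each of which contains the true parameter $\theta_0$ with $P^\Pi_{\theta_0}$-probability at least $1-1/T$, such that
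$$
\|p_\theta v_\theta-p_{\theta'}v_\theta\|_T\le C\epsilon_T\quad(\theta,\theta'\in\cC),\qquad
\|g_{\theta,\theta'}\|_T\le C\bar\epsilon_T\quad(\theta,\theta'\in\bar\cC).
$$
\end{lemma}
\emph{Proof.} Suppose $X_u$, $u\in U$, is a function of $(S_u,A_u,S_{u+1})$ such that, for some function $g$ and constant $B$,
\begin{equation}\label{bern}
|X_u|\le B,\quad\E[X_u|H_u,A_u]=g(S_u,A_u)^2,\quad\E[X_u^2|H_u,A_u]\le Bg(S_u,A_u)^2 .
\end{equation}
Put $\nu_u=\E[X_u|\mathcal G_u]$. Since $e^y\le1+y+y^2$ for $|y|\le1$, both $\exp\{(\nu_u/2-X_u)/(2B)\}$ and $\exp\{(X_u-3\nu_u/2)/(2B)\}$ have conditional mean at most one given $\mathcal G_u$. Also, $X_u$ is $\mathcal G_{u+2}$-measurable. By Markov's inequality, except with probability $2e^{-x}$,
\begin{equation}\label{two}
\tfrac12\sum_U\nu_u-2Bx\le\sum_UX_u\le\tfrac32\sum_U\nu_u+2Bx .
\end{equation}
By (\ref{dens}) we also have $L^{-3}n\|g\|_T^2\le\sum_U\nu_u\le n\|g\|_\infty^2$.

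Write $\epsilon=\epsilon_T$, and let $\cF_\epsilon\subset\cF$ be an $\epsilon$-net of minimal size $N$. Group the parameters $\theta$ according to an element of $\cF_\epsilon$ within $\epsilon$ of $p_\theta v_\theta$, and pick one parameter from each group. Since $v_\theta=\max_a(r+\gamma p_\theta v_\theta)$, this gives a set $\mathcal V$ of at most $N$ optimal value functions such that every $v_\theta$ is within $2\epsilon$ of one of them.

For $v\in\mathcal V$, let $\hat f_v$ minimize $\sum_U(v(S_{u+1})-f(S_u,A_u))^2$ over $f\in\cF_\epsilon$. Put $f_0=p_{\theta_0}v$, which belongs to $\cF$. The variables
$$
X_u=(v(S_{u+1})-f(S_u,A_u))^2-(v(S_{u+1})-f_0(S_u,A_u))^2
$$
satisfy (\ref{bern}) with $g=f-f_0$ and $B=4K^2$. Take $x=2\log N+\log(2T)$, which is at most $2T\epsilon^2$ by (\ref{entropy}). With probability at least $1-1/T$, (\ref{two}) holds for all pairs $(v,f)$. Comparing $\hat f_v$ with a net element within $\epsilon$ of $f_0$ then gives
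$$
\|\hat f_v-p_{\theta_0}v\|_T^2\le L^3(3\epsilon^2+8Bx/n)\le L^3(3+64B)\epsilon^2\qquad\text{for all }v\in\mathcal V.
$$
Let $\cC$ be the set of parameters that satisfy this last bound in place of $\theta_0$. For $\theta,\theta'\in\cC$, choose $v\in\mathcal V$ within $2\epsilon$ of $v_\theta$. The triangle inequality through $\hat f_v$ gives the first claim.

For the second claim, let $\hat\theta$ minimize
$$\sum_U\Big\{\int p_\theta(\cdot|S_u,A_u)^2d\lambda-2p_\theta(S_{u+1}|S_u,A_u)\Big\}$$
over a minimal $\bar\epsilon_T$-net of $(\Theta,d)$. Let $X_u$ be the $u$th summand minus its value at $\theta_0$, and put $g=g_{\theta,\theta_0}$. Then $|X_u|\le3L$ and the conditional mean of $X_u$ is $g^2$. By the Cauchy--Schwarz inequality, its conditional second moment is at most $2g^2\int(p_\theta+p_{\theta_0})^2d\lambda+8Lg^2\le16Lg^2$. So (\ref{bern}) holds with $B=16L$. The same argument gives $\|g_{\hat\theta,\theta_0}\|_T\le C\bar\epsilon_T$ with probability at least $1-1/T$. Let $\bar\cC$ be the set of parameters that satisfy this bound, and use the triangle inequality. \qed

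\medskip
The next lemma is the Bayesian input to Theorem \ref{transfer}. It applies a confidence set to both the truth and a posterior draw, as in Russo and Van Roy (2014). The bound (\ref{W}) is a form of the decoupling argument of Russo and Van Roy (2016) and Zhang (2022).

\begin{lemma}\label{bayes}
For every prior $\Pi$ and every $T=2^j$,
$$
\E^\Pi\max_{T\le t<2T}\Big(\int\ell(\theta,\theta_0)\Pi(d\theta|H_t)\Big)^2\le C|\cA|\epsilon_T^2 .
$$
The same holds with $\bar\ell,\bar\epsilon_T$ in place of $\ell,\epsilon_T$.
\end{lemma}
\emph{Proof.} The losses are bounded and $T\epsilon_T^2,\ T\bar\epsilon_T^{\,2}\ge\log2$, so we may assume $T\ge4$. Put
$$W(\theta)^2=\int\frac{\lambda(ds)}{\bar q(\pi_\theta^*(s)|s)} .$$
Given $H_u$, the action $\pi^*_{\theta_0}(s)$ has distribution $q_u(\cdot|s)$. Hence $\E^\Pi[1/q_u(\pi^*_{\theta_0}(s)|s)]\le|\cA|$. By convexity of $y\mapsto1/y$,
\begin{equation}\label{W}
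\E^\Pi W(\theta_0)^2\le|\cA| .
\end{equation}
Whenever $W(\theta)<\infty$, the Cauchy--Schwarz inequality gives, for every $g$,
\begin{equation}\label{cs}
\int|g(s,\pi^*_\theta(s))|\,\lambda(ds)\le\|g\|_T\,W(\theta).
\end{equation}

Let $\pi=\pi_\theta^*$ and $g=p_\theta v_\theta-p_{\theta'}v_\theta$. Subtracting the Bellman equations gives
$$(v_\theta-v^\pi_{\theta'})(s)=\gamma g(s,\pi(s))+\gamma p_{\theta'}(v_\theta-v_{\theta'}^\pi)(s,\pi(s)).$$
We iterate this identity. Started from $\lambda$, the state has density at most $L$ at every time. Therefore
$$
E(\theta,\theta'):=|V_\theta(\pi^*_\theta)-V_{\theta'}(\pi^*_\theta)|\le LK\int|g(s,\pi^*_\theta(s))|\,\lambda(ds).
$$
By optimality, the two optimal values differ by at most $\max\{E(\theta,\theta_0),E(\theta_0,\theta)\}$. The regret of $\pi^*_\theta$ under $\theta_0$ is at most this difference plus $E(\theta,\theta_0)$. Hence $\ell(\theta,\theta_0)\le3E(\theta,\theta_0)+3E(\theta_0,\theta)$.

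If both parameters lie in $\cC$, we apply Lemma \ref{sets} and (\ref{cs}). Otherwise we use $\ell\le2K$. In all cases,
$$
\ell(\theta,\theta_0)\le G(\theta)+G(\theta_0),\qquad G(\theta)=C\epsilon_TW(\theta)+2K\,1\{\theta\notin\cC\}.
$$
The function $G$ is determined by $H_T$. By (\ref{W}) and Lemma \ref{sets}, $\E^\Pi G(\theta_0)^2\le C(|\cA|\epsilon_T^2+1/T)\le C|\cA|\epsilon_T^2$. For $t\ge T$,
$$\int\ell(\theta,\theta_0)\Pi(d\theta|H_t)\le G(\theta_0)+\E^\Pi[G(\theta_0)|H_t].$$
Doob's $L^2$ inequality completes the proof for $\ell$.

For $\bar\ell$, the $L^1(\lambda)$ norm is at most the $L^2(\lambda)$ norm. So (\ref{cs}) gives $\bar\ell(\theta,\theta_0)\le C\bar\epsilon_TW(\theta)$ when both parameters lie in $\bar\cC$, and $\bar\ell\le2$ otherwise. The rest is identical. \qed

\paragraph{Proof of Theorem \ref{greedy}.}
The left side of (\ref{tsrate}) is a regular risk $R_j(\theta_0,\Pi)$, and so is its analogue for $\bar\ell$. For every stationary policy $\pi$, the Bellman equations give $\|v^\pi_{\theta_0}-v^\pi_{\theta_1}\|_\infty\le K^2d(\theta_0,\theta_1)$. Thus $\ell(\theta,\cdot)$ and $\bar\ell(\theta,\cdot)$ are Lipschitz for $d$, uniformly in $\theta$. Together with (\ref{tv}) and $D_{2T}\le2Td$, this shows that both risks are Lipschitz in $\theta_0$, uniformly in $\Pi$.

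Choose a finite net $\Theta_j$ so fine that moving $\theta_0$ to the net changes each risk by at most $\min(\epsilon_T^2,\bar\epsilon_T^{\,2})$. Give each of the two risks weight $w_j$. Theorem \ref{transfer} and Lemma \ref{bayes} then give (\ref{tsrate}) and its analogue.

For a stationary deterministic $\pi$, we have $0\le\Delta_{\theta_0}(s,\pi(s))\le v_{\theta_0}(s)-v^\pi_{\theta_0}(s)$. By (\ref{dens}), for $t\ge1$,
$$
\E^\Pi_{\theta_0}[\Delta_{\theta_0}(S_t,A_t)|\mathcal G_t]\le L^3\sum_a\int\Delta_{\theta_0}(s,a)q_{t-1}(a|s)\lambda(ds)\le L^3\int\ell(\theta,\theta_0)\Pi(d\theta|H_{t-1}).
$$
Sum this over $2\le t\le2^J$, and apply (\ref{tsrate}) and Jensen's inequality on each block. The times $t=0,1$ contribute at most $2K$, which the term $j=0$ absorbs. This proves (\ref{tsregret}). \qed

\paragraph{Proof of Corollary \ref{holder}.}
Since $0\le v_{\theta'}\le K$, each function $p_\theta v_{\theta'}(\cdot,a)$ lies in a fixed $\beta$-H\"older ball. The Kolmogorov--Tikhomirov bound gives $\log N(\epsilon,\cF,\|\cdot\|_\infty)=O(\epsilon^{-m/\beta})$. So (\ref{entropy}) holds with $\epsilon_t$ a constant multiple of $t^{-\beta/(2\beta+m)}$, and $2^j\epsilon_{2^j}$ grows geometrically.

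For all horizons at once, take $w_j=c\eta/\{(j+1)\log^2(j+2)\}$ with a small constant $c$. For a prescribed horizon in $[2^{J-1},2^J)$, take $w_j=c\eta/(1+|J-j|)^2$. The claims follow from (\ref{tsrate}), (\ref{tsregret}) and Markov's inequality. \qed

\paragraph{Proof of Theorem \ref{psrl}.}
The expected reward of each episode is at most $V^*_\theta$. Hence $\mathrm{Reg}_n$ is non-negative and non-decreasing in $n$, and it is a regular risk. By (\ref{tv}),
$$|\mathrm{Reg}_n(\theta,\Pi)-\mathrm{Reg}_n(\theta',\Pi)|\le n|V_\theta^*-V^*_{\theta'}|+n\tau D_{n\tau}(\theta,\theta').$$
So for each $\xi>0$, one finite set approximates $\mathrm{Reg}_n(\cdot,\Pi)$ to within $\xi$ for all $\Pi$. Theorem \ref{transfer}, with $\eta=1$ and a single weight $1-\xi$, gives a prior with $\sup_\theta\mathrm{Reg}_n\le b_n/(1-\xi)+\xi$. Letting $\xi\to0$ proves the first claim. For the second, use the risks $\mathrm{Reg}_{2^j}$ with weights $w_j$ and $\xi=1$. \qed

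\section{Proof for Section 4}
\paragraph{Proof of Theorem \ref{cover}.}
Choose $\alpha''\in(\alpha',\alpha)$ and $w\in(\alpha''/\alpha,1)$, and put $\xi=\alpha-\alpha''/w>0$. Let $\chi:[0,1]\to[0,1]$ be continuous, equal to one on $[0,\alpha'/2]$ and to zero on $[\alpha''/2,1]$. The loss
$$\chi\big(\min\{F^-(\psi(\theta)),F^+(\psi(\theta))\}\big)$$
is regular, and it equals one when $\psi(\theta)\notin I_T$. Any real random variable $X$ with distribution function $F$ satisfies $P(F(X)<a)\le a$. Applying this under the posterior to $\psi$ and to $-\psi$ shows that the Bayes risk is at most $\alpha''$ for every prior.

Choose a finite set such that every $\theta_0$ has a neighbor $\theta_1$ in it with $|\psi(\theta_0)-\psi(\theta_1)|\le\kappa$ and $D_T(\theta_0,\theta_1)\le\xi$. Apply Theorem \ref{transfer} with $\eta=1$ and weight $w$. By (\ref{tv}),
$$
P^\Pi_{\theta_0}\big(\mathrm{dist}(\psi(\theta_0),I_T)>\kappa\big)\le P^\Pi_{\theta_0}(\psi(\theta_1)\notin I_T)\le\frac{\alpha''}{w}+\xi=\alpha .
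$$
Finally, put $\zeta=1-w$. With $\zeta$ in place of $\eta$, the risks used for Theorem \ref{contract} or Theorem \ref{greedy} have total weight less than $\zeta$. They can therefore be included in the same application of Theorem \ref{transfer}. \qed

\section*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Adelman, D., Keceli, C., and Olivares-Nadal, A. V. (2024). Thompson sampling for infinite-horizon discounted decision processes. arXiv:2405.08253.

Agrawal, S., and Jia, R. (2017). Optimistic posterior sampling for reinforcement learning: worst-case regret bounds. \emph{NeurIPS}.

Du, K., Nair, Y., and Janson, L. (2025). Bernstein--von Mises for adaptively collected data. arXiv:2511.06639.

Duanmu, H., Roy, D. M., and Schrittesser, D. (2023). Existence of matching priors on compact spaces. \emph{Biometrika} 110.

Fan, K. (1972). A minimax inequality and applications. In \emph{Inequalities III}. Academic Press.

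Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. \emph{Ann. Math. Statist.} 35.

Ghosal, S., and van der Vaart, A. (2007). Convergence rates of posterior distributions for noniid observations. \emph{Ann. Statist.} 35.

Goo, T., and Hong, K. (2026). Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246.

Gopalan, A., and Mannor, S. (2015). Thompson sampling for learning parameterized Markov decision processes. \emph{COLT}.

Hamidi, N., and Bayati, M. (2020). On frequentist regret of linear Thompson sampling. arXiv:2006.06790.

Kim, M. J. (2017). Thompson sampling for stochastic control: the finite parameter case. \emph{IEEE Trans. Automat. Control} 62.

Lattimore, T., and Szepesv\'ari, C. (2019). An information-theoretic approach to minimax regret in partial monitoring. \emph{COLT}.

Leike, J., Lattimore, T., Orseau, L., and Hutter, M. (2016). Thompson sampling is asymptotically optimal in general environments. \emph{UAI}.

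Li, Z., and Laber, E. (2019). Convergence rates of posterior distributions in Markov decision process. arXiv:1907.09083.

M\"uller, U. K., and Norets, A. (2016). Coverage inducing priors in nonstandard inference problems. \emph{J. Amer. Statist. Assoc.} 111.

Nash, J. (1951). Non-cooperative games. \emph{Ann. of Math.} 54.

Osband, I., Russo, D., and Van Roy, B. (2013). (More) efficient reinforcement learning via posterior sampling. \emph{NeurIPS}.

Ray, K., and van der Vaart, A. (2020). Semiparametric Bayesian causal inference. \emph{Ann. Statist.} 48.

Rigollet, P., and Zeevi, A. (2010). Nonparametric bandits with covariates. \emph{COLT}.

Ritov, Y., Bickel, P. J., Gamst, A. C., and Kleijn, B. J. K. (2014). The Bayesian analysis of complex, high-dimensional models: can it be CODA? \emph{Statist. Sci.} 29.

Robins, J. M., and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16.

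Russo, D., and Van Roy, B. (2014). Learning to optimize via posterior sampling. \emph{Math. Oper. Res.} 39.

Russo, D., and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. \emph{J. Mach. Learn. Res.} 17.

Tiapkin, D., et al.\ (2022). Optimistic posterior sampling for reinforcement learning with few samples and tight guarantees. \emph{NeurIPS}.

Xu, Y., and Zeevi, A. (2023). Bayesian design principles for frequentist sequential learning. \emph{ICML}.

Zhang, T. (2022). Feel-good Thompson sampling for contextual bandits and reinforcement learning. \emph{SIAM J. Math. Data Sci.} 4.
\par}

\end{document}
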